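# Counting the Models Selected by the Adaptive Weighted Group Fused LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Weighted Group Fused LASSO lets its fusion penalty run across group boundaries. Even for an orthonormal design, it is therefore not obtained by thresholding a fused LASSO fit. We ask which models it selects for such a design, and how many. When the groups consist of consecutive predictors, the signs of all $p$ coefficients can be found exactly in linear time, without computing the estimator. They change only $O(p\log p)$ times along any line of tuning parameters, for arbitrary weights. The fusion pattern is far less stable: with unit weights and consecutive groups of three, one line can carry $p^{\Omega(\log p)}$ patterns. When the $G$ groups may interleave, one line can carry $2^{\Omega(p)}$ fusion patterns and $2^{\Omega(G)}$ sets of selected groups, and tuning by the extended BIC is NP-hard even to approximate.

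**Keywords:** Fused LASSO, Group LASSO, Regularization path, Model selection, Computational complexity.

## 1 Introduction:

Penalized regression turns the search for a model into a search for a few tuning parameters. The simplification is real when the selected model is easy to determine and changes only a moderate number of times as the parameters move. Orthonormal designs are the natural place to examine this. They isolate the effect of the penalty, and every proximal gradient step for a general design is an orthonormal problem.

Reed and Pramanik (2026) combine weighted LASSO, group and fusion penalties. Their estimator reports three structures: the selected variables, the selected groups, and the adjacent coefficients left unfused. They compute it by ADMM on a grid of tuning parameters, and compare fits by cross-validation and by the extended BIC (EBIC) of Chen and Chen (2008).

Two features of their penalty matter here. The fusion term runs through the whole coefficient vector and ignores group boundaries. Also, the groups may form any partition, unrelated to the order used for fusion. (The penalty differs from the similarly named one in Degras (2019), which applies Euclidean norms to differences.) This paper studies the effect of these features on the three reported structures.

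### 1.1 Background Literature:

Three lines of earlier work are relevant.

1. **Exact solutions.** For an orthonormal design and unit weights, the sparse fused LASSO is a soft-thresholded fused LASSO (Friedman et al., 2007). If fusion is confined within groups, a group penalty merely rescales each group afterwards (Zhou et al., 2012; Yu, 2013). This decomposition fails when a fused block straddles two groups. Such a block acts as a variable shared by overlapping groups, for which Yuan et al. (2011) give a sufficient test that a group vanishes.

2. **Length of the path.** The unweighted fused LASSO denoiser has at most $p-1$ knots (Friedman et al., 2007). With weights, the worst case has order $p^2$ (Bento et al., 2018). Exponentially long paths are known for support vector machines (Gärtner et al., 2012) and for the LASSO (Mairal and Yu, 2012), using specially constructed designs. Related counts for parametric cuts, shortest paths and closures appear in Carstensen (1983) and Eppstein (2018).

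3. **Hardness of tuning.** Sharma (2026) uses long LASSO paths to prove hardness of tuning by validation error. Here too the difficulty comes from the design.

### 1.2 Our Contribution:

We address the following questions for orthogonal designs.

1. Can the selected variables be determined exactly, although the penalties do not decompose?
2. How many different structures can be selected along a line of tuning parameters?
3. Can the EBIC be minimized efficiently?

For consecutive groups, Theorem 4 answers the first question with two sweeps that take linear time. The table gives the worst-case counts for the second.

| Groups | Variables or groups | Fusion patterns |
|---|---|---|
| Consecutive | between $p$ and $O(p\log p)$ sign vectors (Theorem 6) | at least $p^{(1/4-o(1))\log_2p}$ (Theorem 8) |
| Arbitrary | $2^{\Theta(G)}$ sets of groups (Theorem 10) | $2^{\Theta(p)}$ (Theorem 8) |

The upper bound $O(p\log p)$ allows arbitrary weights. Even without a group penalty, it improves the order $p^2$ that the argument of Bento et al. (2018) gives for sign changes. All lower bounds use an orthonormal design and unit weights. Theorem 11 answers the third question negatively for arbitrary groups, unless P = NP.

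Section 2 characterizes the signs of the estimator and gives the algorithm. Section 3 proves the counting results. Section 4 treats the EBIC, and Section 5 states what remains open.

## 2 Statistical Methodology

### 2.1 Model formulation:

Let $G_1,\dots,G_G$ partition $\{1,\dots,p\}$, and write $\beta_g$ for the subvector on $G_g$. The norm $\|\cdot\|$ is Euclidean. The estimator $\widehat\beta$ minimizes

$$
\frac1{2n}\|W^{1/2}(Y-X\beta)\|^2+\lambda_1\sum_{j=1}^pa_j|\beta_j|+\lambda_2\sum_{g=1}^Gb_g\|\beta_g\|+\lambda_3\sum_{j=2}^pc_j|\beta_j-\beta_{j-1}|. \tag{1}
$$

The weights $a_j,b_g,c_j\ge0$ come from an initial estimator and do not depend on $\lambda=(\lambda_1,\lambda_2,\lambda_3)$. By *unit weights* we mean that all of them equal one. The selected structures are

$$
\widehat S=\{j:\widehat\beta_j\ne0\},\qquad \widehat{\mathcal A}=\{g:\widehat\beta_g\ne0\},\qquad \widehat T=\{j:\widehat\beta_j\ne\widehat\beta_{j-1}\}.
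$$

**Assumption A1:** The matrix $n^{-1}X^\top WX$ is diagonal, with entries $d_j>0$. The design is *orthonormal* if every $d_j=1$.

**Assumption A2:** The groups are consecutive intervals $G_g=[l_g,r_g]$, numbered from left to right.

Assumption A1 holds throughout, and A2 only where stated. Put $z=n^{-1}X^\top WY$, $A_j=\lambda_1a_j$, $B_g=\lambda_2b_g$ and $C_j=\lambda_3c_j$, with $C_1=C_{p+1}=0$. Up to a constant, (1) equals

$$
Q(\beta)=\sum_jf_j(\beta_j)+\sum_gB_g\|\beta_g\|+\sum_{j=2}^pC_j|\beta_j-\beta_{j-1}|, \tag{2}
$$

where $f_j(x)=\frac12d_jx^2-z_jx+A_j|x|$. We call such a problem an *instance*. By strong convexity, its minimizer is unique and continuous in $(z,A,B,C)$.

### 2.2 Signs of the Estimator:

For the next result, the $f_j$ in (2) may be any finite, strongly convex functions. Their one-sided slopes at zero are

$$
f_j^s=\lim_{x\downarrow0}\frac{f_j(sx)-f_j(0)}{x},\qquad s=\pm.
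$$

Let $V=\{1,\dots,p\}\times\{+,-\}$ and $V_g=G_g\times\{+,-\}$. Join $(j-1,s)$ to $(j,s)$ by an edge of weight $C_j$, and write $C_{uv}$ for the weight of an edge $uv$. For $Z\subseteq V$ and $x\ge0$ supported on $Z$, define

$$
h_Z(x)=\sum_{(j,s)\in Z}f_j^sx_{js}+\sum_{g:V_g\subseteq Z}B_g\|x_{V_g}\|+\sum_{uv:\,u,v\in Z}C_{uv}|x_u-x_v|-\sum_{uv:\,u\in Z,\,v\notin Z}C_{uv}x_u.
$$

Call $Z$ *stable* if $h_Z(x)\ge0$ for all such $x$.

For total variation penalties, level sets of the solution are known to depend on the separable terms only through their derivatives at that level (Chambolle and Darbon, 2009; Bach, 2013). The following result shows that, at level zero, this survives the addition of Euclidean group norms.

**Proposition 1.** *The set $Z^*=\{(j,s):s\widehat\beta_j\le0\}$ is the largest stable set. Consequently:*

*(a) The signs of $\widehat\beta$ depend on each $f_j$ only through $f_j^+$ and $f_j^-$.*

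*(b) In an instance, increasing any $A_j$ or $B_g$ either leaves a sign unchanged or makes it zero.*

*Proof.* For $x\in[0,\infty)^V$ let

$$
\widetilde Q(x)=\sum_{j,s}\{f_j(sx_{js})-f_j(0)\}+\sum_gB_g\|x_{V_g}\|+\sum_{uv}C_{uv}|x_u-x_v|,
$$

and put $\beta_j=x_{j+}-x_{j-}$. Convexity gives $f_j(\beta_j)+f_j(0)\le f_j(x_{j+})+f_j(-x_{j-})$. We also have $\|\beta_g\|\le\|x_{V_g}\|$, and the triangle inequality bounds the fusion terms. Hence $\widetilde Q(x)\ge Q(\beta)-Q(0)$, with equality when $x$ consists of the positive and negative parts of $\beta$. The strictly convex function $\widetilde Q$ is therefore uniquely minimized by the vector $x^*$ of positive and negative parts of $\widehat\beta$. The zero set of $x^*$ is $Z^*$.

The derivative of $\widetilde Q$ at $x^*$ in a direction $x\ge0$ supported on $Z^*$ equals $h_{Z^*}(x)$. Indeed, a group with $V_g\not\subseteq Z^*$ contributes nothing, because $x^*_{V_g}$ is nonzero and orthogonal to $x_{V_g}$. Thus $Z^*$ is stable.

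Now let $Z$ be stable, and let $x$ equal $x^*$ on $Z$ and zero elsewhere. Comparing term by term gives

$$
\widetilde Q(x^*)-\widetilde Q(x^*-x)\ge h_Z(x)\ge0.
$$

Here we use convexity of $f_j$, monotonicity of the norm for groups not contained in $Z$, and $|x_u^*-x_v^*|-x_v^*\ge-x_u^*$ on edges leaving $Z$. Uniqueness forces $x=0$, so $Z\subseteq Z^*$.

Part (a) follows from the definition of $h_Z$. In an instance $f_j^\pm=A_j\mp z_j$, so $h_Z$ is nondecreasing in $A$ and $B$. This gives (b). ∎

In particular, the signs do not depend on the $d_j$. From now on we take $d_j=1$.

**Lemma 2 (Restriction).** *Let $I\subseteq\{1,\dots,p\}$. Form an instance on $I$ by keeping its internal fusion terms, replacing each group by its intersection with $I$, and making these changes:*

- *If $j\in I$ is joined to $j'\notin I$ by a fusion term of weight $C$, add $C\operatorname{sign}(\widehat\beta_{j'})$ to $z_j$ when $\widehat\beta_{j'}\ne0$, and add $C$ to $A_j$ otherwise.*
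- *Set $B_g=0$ whenever $\widehat\beta$ is nonzero somewhere on $G_g\setminus I$.*

*The minimizer of this instance has the same signs as $\widehat\beta_I$.*

*Proof.* The vector $\widehat\beta_I$ minimizes $Q$ with the other coordinates held fixed. If $\widehat\beta$ is nonzero on $G_g\setminus I$, the term of group $g$ is differentiable in $\beta_I$. Replacing it by $B_g\|\beta_{G_g\cap I}\|^2/(2\|\widehat\beta_g\|)$ preserves its gradient at $\widehat\beta_I$, and hence preserves the minimizer. Absorb these quadratics and the terms $C|\beta_j-\widehat\beta_{j'}|$ into the $f_j$. The resulting slopes at zero are those of the stated instance, so Proposition 1(a) applies. ∎

The next fact is known (Yu, 2013).

**Lemma 3.** *Let $P$ be finite, convex and positively homogeneous, and let $\theta$ minimize $\frac12\|\cdot\|^2+P$. The minimum value is $-\frac12\|\theta\|^2$. The minimizer of $\frac12\|\cdot\|^2+P+B\|\cdot\|$ is zero if $\|\theta\|\le B$, and is $(1-B/\|\theta\|)\theta$ otherwise.*

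*Proof.* We have $-\theta\in\partial P(\theta)\subseteq\partial P(\rho\theta)$ for every $\rho\ge0$, and so $P(\theta)=-\|\theta\|^2$. If $\rho\theta$ is the stated vector, then $\theta-\rho\theta$ is a subgradient of $B\|\cdot\|$ at $\rho\theta$. This verifies the optimality condition. ∎

### 2.3 Computational Algorithm:

Assume A2, and write $\operatorname{clip}_C(x)=\max\{-C,\min\{x,C\}\}$. For pairs $L=(L^+,L^-)$ and $R=(R^+,R^-)$, each with nonnegative sum, let $\theta_g(L,R)$ minimize

$$
\sum_{j\in G_g}f_j(\theta_j)+\sum_{j=l_g+1}^{r_g}C_j|\theta_j-\theta_{j-1}|+\sum_{s=\pm}\bigl\{L^s(s\theta_{l_g})_++R^s(s\theta_{r_g})_+\bigr\}. \tag{3}
$$

This is a sparse fused LASSO on one group, with corrections at its two ends.

> **Algorithm 1: Exact signs by two sweeps**
>
> **Initialize** ⟶ $L_1=R_G=(0,0)$.
>
> **Step 1** ⟶ For $g=1,\dots,G-1$, let $\theta(u)=\theta_g(L_g,(-u,u))$. For $s=\pm$, set
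> $$L_{g+1}^s=\operatorname{clip}_{C_{r_g+1}}\Bigl(\sup\bigl\{su:\ s\theta_{r_g}(u)\le0\ \text{ or }\ \|\theta(u)\|\le B_g\bigr\}\Bigr).$$
>
> **Step 2** ⟶ Compute $R_{G-1},\dots,R_1$ by the same rule, with the coordinates in reverse order.
>
> **Output** ⟶ On group $g$, report zero if $\|\theta_g(L_g,R_g)\|\le B_g$. Otherwise report the signs of $\theta_g(L_g,R_g)$.

**Theorem 4 (Exact selection).** *Under Assumptions A1 and A2, Algorithm 1 returns the signs of $\widehat\beta$. It uses $O(p)$ arithmetic operations and comparisons on real numbers, and at most $4G$ square roots.*

*Proof.* Let $M_g(x)$ be the minimum, subject to $\beta_{r_g}=x$, of the terms of $Q$ involving only groups $1,\dots,g$. Put $N_1=0$ and

$$
N_{g+1}(x)=\min_{x'}\{M_g(x')+C_{r_g+1}|x-x'|\}.
$$

These functions are convex, and $M_g$ is strongly convex. Infimal convolution with $C|\cdot|$ clips one-sided derivatives to $[-C,C]$. The slopes at zero therefore satisfy $N_{g+1}^s=\operatorname{clip}_{C_{r_g+1}}(M_g^s)$.

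We show by induction that $N_g^s=L_g^s$. Let $x(u)$ minimize $M_g(x)-ux$. Then $sx(u)\le0$ exactly when $su\le M_g^s$. Moreover, $x(u)$ is the last coordinate of the solution on group $g$ with the extra terms $N_g(\beta_{l_g})-u\beta_{r_g}$. By Proposition 1(a), replacing $N_g(x)$ by $\sum_sL_g^s(sx)_+$ changes no sign. By Lemma 3, $sx(u)\le0$ then holds exactly when $s\theta_{r_g}(u)\le0$ or $\|\theta(u)\|\le B_g$. The supremum in Step 1 is thus $M_g^s$, which completes the induction.

The same argument applies from the right. Minimizing out all groups other than $g$ leaves a single-group problem with two convex end terms, whose slopes at zero are $L_g$ and $R_g$. Proposition 1(a) and Lemma 3 give the output rule.

For the operation count we use the dynamic program of Johnson (2013). Let $F_j(x)$ be the minimum, given $\theta_j=x$, of the terms of (3) up to coordinate $j$, with $R=0$. For $j>l_g$ and $x\ne0$,

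$$
F_j'(x)=\operatorname{clip}_{C_j}\bigl(F_{j-1}'(x)\bigr)+x-z_j+A_j\operatorname{sign}(x).
$$

Store this piecewise affine function by its two end pieces and a sorted linked list of changes in slope and intercept. Keep a permanent entry at zero. Clipping scans from both ends, deletes the other entries that it passes, and inserts at most two. The remaining update affects only the end pieces and the entry at zero. Thus $F'_{r_g}$ costs $O(|G_g|)$ operations, as does recovering one minimizer by backtracking.

The inverse of $\partial F_{r_g}$ is the nondecreasing function $u\mapsto\theta_{r_g}(u)$. The value formula in Lemma 3 and the envelope theorem give

$$
\frac{d}{du}\|\theta(u)\|^2=2\theta_{r_g}(u).
$$

So $\|\theta(u)\|^2$ is an explicit piecewise quadratic with $O(|G_g|)$ pieces. It increases strictly in $su$ wherever $s\theta_{r_g}(u)>0$. Each supremum therefore needs one scan and at most one square root. ∎

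## 3 Path Properties:

### 3.1 Selected Variables for Consecutive Groups:

Assume A2. Let $(z,A,B,C)$ depend affinely on a parameter $t$, over an interval on which $A,B,C\ge0$. This covers every line of tuning parameters, and also lines in the response. A *breakpoint* is a value of $t$ at which the sign vector is not locally constant. A *zero run* is a maximal interval of coordinates on which $\widehat\beta$ vanishes.

For $I=[l,r]$ and $s,s'\in\{-1,1\}$, form the instance on $I$ that adds $sC_l$ to $z_l$, adds $s'C_{r+1}$ to $z_r$, and penalizes only the groups contained in $I$. Let $K(I,s,s')$ be the set of $t$ for which its minimizer is zero. This happens exactly when its objective without the quadratic term is everywhere nonnegative. These conditions are affine inequalities in $t$, so $K(I,s,s')$ is a relatively closed interval.

The next lemma adapts an endpoint argument of Bento et al. (2018).

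**Lemma 5.** *Let $I$ be a zero run at $t_0$, with neighboring signs $s,s'$, where a missing neighbor is given sign $+1$. Either $I$ is a zero run for all $t$ near $t_0$, or $t_0$ is an endpoint of $K(I,s,s')$.*

*Proof.* By continuity, the neighbors of $I$ keep their nonzero signs near $t_0$. By A2, a group that meets $I$ without being contained in it must contain one of these neighbors. Lemma 2 therefore shows that, near $t_0$, we have $\widehat\beta_I=0$ exactly when $t\in K(I,s,s')$. ∎

There are order $p^2$ intervals $I$. The point of the next proof is that few of them ever occur as zero runs.

**Theorem 6 (Near-linear number of supports).** *Under Assumptions A1 and A2, there are $O(p\log(2p))$ breakpoints, with an absolute implied constant.*

*Proof.* Nonzero signs persist locally, so at each breakpoint some zero run fails to persist. By Lemma 5, each interval $I$ accounts for at most eight breakpoints. It suffices to count the intervals that are zero runs for some $t$.

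First consider any affine family of instances satisfying A2, with $m$ coordinates. The number of trailing zeros of its minimizer is locally constant outside at most $4m$ values of $t$. Indeed, it is locally constant wherever it equals zero. Otherwise Lemma 5 applies, with $m$ possible intervals, two possible signs on the left, and two endpoints. The same bound holds for leading zeros.

Now fix an interval $H$ of coordinates and a middle element $j$. Let $H^-$ and $H^+$ be the parts of $H$ strictly to the left and right of $j$. Suppose $I$ is a zero run at $t$ and $j\in I\subseteq H$. Then $I$ is determined by the number of trailing zeros on $H^-$ and the number of leading zeros on $H^+$.

By Lemma 2, the signs on $H^-$ are those of one of at most twelve fixed affine families. Its right neighbor is zero, its left neighbor has three possible signs, and each of at most two groups extending beyond $H^-$ is either penalized or not. Likewise, twelve families suffice for $H^+$.

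Together these 24 families have at most $96|H|$ exceptional values of $t$. These values divide the parameter interval into at most $192|H|+1$ points and intervals, on each of which all 24 counts are constant. Each piece allows at most $12^2$ choices of $I$. Hence only $O(|H|)$ zero runs satisfy $j\in I\subseteq H$.

Every other zero run contained in $H$ lies in $H^-$ or $H^+$. Recursing from $H=\{1,\dots,p\}$ gives $O(\log(2p))$ levels, each contributing $O(p)$ intervals. ∎

The LASSO alone has $p$ breakpoints when the weights are one and the $|z_j|$ are distinct and positive. The bound is therefore sharp up to its logarithm.

### 3.2 Fusion Patterns:

If fusion is confined within groups, Lemma 3 shows that varying $\lambda_2$ only rescales each group. We now show that, with fusion across boundaries, varying $\lambda_2$ can drive a piecewise linear network.

Fix $k\in\{1,2\}$. For $\sigma=\pm1$, put

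$$
\psi_\sigma(x)=\begin{cases}x/(k+1),&\sigma x>0,\\ 2x/(k+2),&\sigma x\le0.\end{cases}
$$

A *network* has nodes arranged in levels $1,2,\dots$. Nodes of the first level are *sources*; each has one successor and output $O_i=0$. Every other node has $k$ predecessors in the preceding level. Nodes outside the first and last levels are *units*, and each has $k$ successors. Unit $i$ has a sign $\sigma_i$, real constants $e_i,e_i'$, and input and output

$$
U_i(\tau)=e_i+e_i'\tau+\sum_{i'\to i}O_{i'}(\tau),\qquad O_i(\tau)=\psi_{\sigma_i}(U_i(\tau)).
$$

We require that a unit with $e_i'\ne0$ have a *private* predecessor, meaning one with no other successor.

To each node assign a block of consecutive coordinates. The block begins with two *own* coordinates, omitted for sources, followed by one *outgoing* coordinate for each successor. Arrange the blocks by level. Each non-source node defines a group, consisting of its own coordinates and the outgoing coordinates addressed to it. Every group has size $q=k+2$. If $k=1$ and each level has one node, the groups are consecutive triples.

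**Lemma 7 (Simulation of networks).** *Let $\mathcal T$ be a finite set on which no $U_i$ vanishes. Take an orthonormal design, unit weights, $\lambda_1=0$ and $\lambda_3=1$. There are a vector $z$ and values $\lambda_2(\tau)>0$, for $\tau\in\mathcal T$, with the following property. At $\lambda_2(\tau)$, the two own coefficients of unit $i$ differ exactly when $\sigma_iU_i(\tau)>0$.*

*Proof.* We first separate the blocks. Let $\varepsilon_j=\pm1$ be constant on blocks and alternate between adjacent blocks. Put $v_j=\varepsilon_j\beta_j$ and $y_j=\varepsilon_jz_j-n_j$, where $n_j$ counts the neighbors of $j$ in other blocks. For $v>0$, the objective equals, up to a constant,

$$
\tfrac12\|v-y\|^2+\lambda_2\sum_g\|v_g\|+\sum_{j-1,\,j\text{ in one block}}|v_j-v_{j-1}|. \tag{4}
$$

We may choose $y$ freely. If the minimizer $v$ of (4) is positive, it gives a local, hence global, minimizer of $Q$.

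Let $y^0$ equal one everywhere, except that it equals $1+\sigma_i$ and $1-\sigma_i$ on the two own coordinates of each unit $i$. For a node $i$ at level $\ell$, add $\nu^\ell\gamma_i$ to its whole block. If it is a unit, also add $\nu^\ell\alpha_i$ to both own coordinates. This defines $y$. Set $\lambda_2=q^{3/2}\nu t$. We hold $\alpha_i,\gamma_i$ and $t>0$ fixed, and let $\nu\downarrow0$.

Let $\Pi$ be the proximal map of the last sum in (4). It acts blockwise and commutes with adding constants. Let $F$ be a small vector. On the block of unit $i$, write $F_1$ for its first entry and $\bar F$ for the mean of the other $k+1$. On this block,

$$
\Pi(y^0+F)-\mathbf 1=
\begin{cases}
(F_1,\bar F,\dots,\bar F),&\sigma_i(F_1-\bar F)>0,\\[2pt]
\dfrac{F_1+(k+1)\bar F}{k+2}\,\mathbf 1,&\text{otherwise.}
\end{cases} \tag{5}
$$

To verify (5), compute the partial sums of the residuals, which are the multipliers of the fusion terms. The first equals $\sigma_i$ in the first case, and $\sigma_i+\frac{k+1}{k+2}(F_1-\bar F)\in[-1,1]$ in the second. The others are $O(\|F\|_\infty)$. On first-level and last-level blocks, the left side of (5) is the block mean of $F$. On every block its sup norm is at most that of $F$.

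Optimality in (4) says that $v=\Pi(y-\lambda_2\eta)$, where $\eta$ is a subgradient of $\sum_g\|v_g\|$. Hence $v\to\mathbf 1$, so $v>0$ and $\eta_g=v_g/\|v_g\|$ for small $\nu$. Write $v=(1-q\nu t)\mathbf 1+w$. Expanding $\eta_g$ about a constant vector gives $\mathbf 1+w=\Pi(y^0+F)$, where for $j\in G_g$,

$$
F_j=y_j-y_j^0+\nu t\Bigl(\sum_{j'\in G_g}w_{j'}-qw_j\Bigr)+o(\nu)\,\|w_g\|_\infty. \tag{6}
$$

Let $E_\ell$ be the maximum of $|w_j|$ at level $\ell$, and zero for absent levels. Each group involves two adjacent levels. So for some constant $D\ge1$,

$$
E_\ell\le D\nu^\ell+D\nu\max\{E_{\ell-1},E_\ell,E_{\ell+1}\}.
$$

When $2D\nu\le1$, the number $E^*=\max_\ell E_\ell/(2D\nu)^\ell$ satisfies $E^*\le1+E^*/2$. Thus $E_\ell=O(\nu^\ell)$.

We claim that $\nu^{-\ell}w_j$ has a limit $\xi_i$ on the outgoing coordinates of a node $i$ at level $\ell$. For a source, (6) gives $\xi_i=\gamma_i$. For a unit, argue by induction and put $\widetilde U_i=\alpha_i+t\sum_{i'\to i}\xi_{i'}$. By (6), $\nu^{-\ell}F_j$ tends to $\gamma_i+\widetilde U_i$ on its own coordinates, and to $\gamma_i$ on its outgoing ones. Equation (5) then yields

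$$
\nu^{-\ell}(F_1-\bar F)\to\frac{k}{k+1}\widetilde U_i,\qquad \xi_i=\gamma_i+\psi_{\sigma_i}(\widetilde U_i). \tag{7}
$$

It remains to choose the constants. Given $\delta>0$, put $t=1+\delta\tau$ and $\alpha_i=e_i-e_i'/\delta$. Whenever $e_i'\ne0$, put $\gamma_{i'}=e_i'/\delta$ for one private predecessor $i'$ of $i$. Set all other $\gamma_{i'}$ to zero. Then

$$
\widetilde U_i=e_i+e_i'\tau+(1+\delta\tau)\sum_{i'\to i}(\xi_{i'}-\gamma_{i'}).
$$

By induction, $\widetilde U_i\to U_i(\tau)$ as $\delta\to0$. Fix $\delta$ so small that, throughout $\mathcal T$, their signs agree and $t>0$. For sufficiently small $\nu$, the conclusion follows from (5) and (7). ∎

Part (a) below uses a recursion of the kind found in lower bounds for parametric shortest paths (Carstensen, 1983). Part (b) uses iterated folding, as in Telgarsky (2016).

**Theorem 8 (Many fusion patterns).** *Take an orthonormal design, unit weights, $\lambda_1=0$ and $\lambda_3=1$. For every integer $h\ge1$ the following hold.*

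*(a) For $p=3(4^h+1)$ and consecutive groups of three, there is a $z$ for which $\widehat T$ takes at least $2^{h^2}=p^{(1/4-o(1))\log_2p}$ values as $\lambda_2$ varies.*

*(b) For $p=16(h+1)$, there are a $z$ and a partition into groups of four for which $\widehat T$ takes at least $2^{p/16-1}$ values as $\lambda_2$ varies. Each group lies within 32 consecutive coordinates.*

*Proof.* (a) Let $k=1$. A *word* $\Phi_\tau$ is a composition of the maps $\psi_\pm$ and maps $x\mapsto\rho x+e+e'\tau$ with $\rho>0$. Its length is the number of factors $\psi_\pm$. For each $\tau$, a word is an increasing bijection of the real line. Since $\psi_-(\psi_+(x))=x/3$, its inverse is a word of the same length.

Suppose that $\Phi$ has length $\ell$, and that $\Phi_\tau(0)$ alternates strictly in sign at $\tau_0<\dots<\tau_N$. Choose $\epsilon>0$ smaller than its absolute values at these points. Given $m$, take $m+1$ equally spaced points in $(-\epsilon,\epsilon)$. Let $\omega$ be a piecewise affine function with kinks at these points and slopes alternating between $6/7$ and $8/7$. Choose its intercept so that $\omega(x)-x$ alternates strictly in sign at the kinks.

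The maps $\psi_-$ and $\psi_+$ multiply the slope across zero by $4/3$ and $3/4$, respectively. Inserting the kinks one at a time therefore shows that $\omega$ is a word of length $m+1$. Hence

$$
\Phi'_\tau=\Phi_\tau^{-1}\circ\omega\circ\Phi_\tau
$$

has length $2\ell+m+1$. By monotonicity, $\Phi'_\tau(0)$ has the sign of $\omega(x)-x$ at $x=\Phi_\tau(0)$. Between consecutive $\tau_r$, this value of $x$ passes through all the kinks in order. So $\Phi'_\tau(0)$ has at least $mN$ sign changes.

Start from $\Phi_\tau(x)=x+\tau$ and repeat $h$ times with $m=2^h$. The resulting word has length $4^h-1$, and its value at zero has at least $2^{h^2}$ sign changes. Positive homogeneity lets us move all factors $\rho$ to the outside. That value is therefore a positive multiple of the input of the last unit in a chain of $4^h$ units. Adding a source and a final node gives $p=3(4^h+1)$.

Choose $2^{h^2}+1$ points at which the last input alternates in sign. Perturb the constants $e_i$ slightly, one after another, so that no input vanishes at these points. The set of $\tau$ producing a given strict sign vector of inputs is an interval, because it is defined by affine inequalities. Consecutive chosen points have different sign vectors, so all of them do. Lemma 7 turns these vectors into distinct fusion patterns.

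(b) Let $k=2$. Then

$$
\psi_-(x)+\psi_-(-x)=|x|/6,\qquad \psi_+(x)+\psi_+(-x)=-|x|/6.
$$

Define $x_1=\tau$ and $x_{r+1}=|x_r|/6-12^{-r}$. We use $h$ levels of four units, labeled $(s,\sigma)\in\{+,-\}^2$. In the $r$th of these levels, unit $(s,\sigma)$ has sign $\sigma$ and input $sx_r$.

The first four units have two private sources each. In later levels, unit $(s,\sigma)$ has predecessors $(+,-s)$ and $(-,-s)$. Their outputs sum to $s|x_r|/6$, so the constant $-s12^{-r}$ gives the input $sx_{r+1}$. A last level of four nodes is connected in the same way. Every unit has two successors, and $p=16(h+1)$. Each level has at most sixteen coordinates.

The map $x_r\mapsto x_{r+1}$ sends each half of $[-12^{1-r},12^{1-r}]$ onto $[-12^{-r},12^{-r}]$. Hence $(x_1,\dots,x_h)$ takes all $2^h$ strict sign vectors, and Lemma 7 applies. ∎

### 3.3 Selected Groups for Arbitrary Partitions:

By Proposition 1(b), supports are nested in $\lambda_1$ and $\lambda_2$ for every partition. Without A2, however, varying $\lambda_3$ makes the group indicators behave as the gates of a circuit.

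**Lemma 9 (Simulation of circuits).** *Let integers $e_i,e_i'$ and $w_{ii'}\ge0$ be given, for $1\le i\le N$ and $i'<i$, together with an integer $P\ge1$. In time polynomial in $P$ and the input length, one can construct a rational $z$, an integer $\lambda^*$ and groups $G_0,\dots,G_N$ with the following properties.*

*We have $|G_N|\ge P$ and $p=p_0+P$, where $p_0=O(N^2)$ does not depend on $P$. Take an orthonormal design, unit weights, $\lambda_1=1$, $\lambda_2=\lambda^*$ and any $\lambda_3\in[\frac12,1]$. Put*

$$
\chi_i=\mathbf 1\{i\in\widehat{\mathcal A}\},\qquad \Gamma_i=\sum_{i'<i}w_{ii'}\chi_{i'}+e_i+\frac{e_i'}{\lambda_3}.
$$

*Then $\Gamma_i\ge1$ implies $\chi_i=1$, and $\Gamma_i\le-1$ implies $\chi_i=0$. Every coefficient in a selected group is nonzero.*

*Proof.* We specify values $y_j$ with $|y_j|\ge3$, and put $z_j=y_j+\operatorname{sign}(y_j)$. Let $M=9p$. List the following items, placing one *spacer* coordinate between successive items and at both ends:

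- For each $w_{ii'}>0$, a *wire* of two coordinates. One lies in $G_{i'}$ and has value $3$. The other lies in $G_i$ and has value $Mw_{ii'}$.
- For each $i$, two single-coordinate items in $G_i$, with values $\mu_i+Me_i$ and $-\mu_i$.
- One run of $P$ coordinates in $G_N$, each with value $3$.

The spacers form $G_0$ and have value $\lambda^*+3$. On $\mu_i\ge M|e_i|+3$, the quantity $\|y_{G_i}\|^2$ is an increasing quadratic in $\mu_i$. For a sufficiently large integer $\lambda^*$ of polynomial bit length, bisection therefore gives rational $\mu_i$ in this range with

$$
\bigl|\,\|y_{G_i}\|^2-(\lambda^*)^2-4Me_i'\,\bigr|\le1.
$$

Apply Lemma 2 to one group, and let $\theta$ solve the resulting instance without its group penalty. By Lemma 3, the group is selected exactly when $\|\theta\|>\lambda^*$, and it then has the signs of $\theta$. On spacers, $\theta_j\ge y_j-2>\lambda^*$. So all spacer coefficients are positive.

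For the other groups, direct minimization gives $\theta_j=y_j+2\lambda_3\pi_j$. Here $\pi_j=1$ on single-coordinate items, and $\pi_j=1/P$ on the long run. On a wire, $\pi_j$ is one if the other coefficient of that wire is positive, and zero otherwise. In all cases $\theta_j$ has the nonzero sign of $y_j$. This proves the last assertion. It also shows that, on a wire, $\pi_j$ is the selection indicator of the other group.

Expanding the squares now gives

$$
\bigl|\,\|\theta\|^2-(\lambda^*)^2-4M\lambda_3\Gamma_i\,\bigr|\le16p+1.
$$

Since $4M\lambda_3\ge18p$, both implications follow. ∎

**Theorem 10 (Many selected sets of groups).** *For every $m\ge1$, there is an orthonormal problem with unit weights, $G=2m+1$ groups and $p=O(m^2)$ in which $\widehat{\mathcal A}$ takes at least $2^m$ values as $\lambda_3$ alone varies.*

*Proof.* Put $u=2^{m+2}(1/\lambda_3-1)$ and $\kappa_r=2^{m+2-r}$. For $r=1,\dots,m$, use two gates $(r,1)$ and $(r,0)$ in Lemma 9, with $P=1$ and scores

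$$
\Gamma_{r,1}=u-\sum_{r'<r}\kappa_{r'}(1-\chi_{r',0})-\kappa_r+1,\qquad
\Gamma_{r,0}=\sum_{r'<r}\kappa_{r'}\chi_{r',1}+\kappa_r-u+1.
$$

For $\xi\in\{0,1\}^m$, put $u_\xi=\sum_r\kappa_r\xi_r$. The intervals $[u_\xi,u_\xi+4]$ cover the range of $u$. We claim:

(i) If $u\in[u_\xi,u_\xi+4]$, every gate $(r,\xi_r)$ is selected.

(ii) If $u=u_\xi+2$, no gate $(r,1-\xi_r)$ is selected.

Both claims follow by induction on $r$. For (i), the induction hypothesis gives $1-\chi_{r',0}\le\xi_{r'}\le\chi_{r',1}$ for $r'<r$. The number $u$ is at least $\sum_{r'<r}\kappa_{r'}\xi_{r'}+\kappa_r$ when $\xi_r=1$, and at most this threshold when $\xi_r=0$. Hence $\Gamma_{r,\xi_r}\ge1$.

For (ii), the inequalities between indicators become equalities, and $u$ is at distance at least two from the threshold. Hence $\Gamma_{r,1-\xi_r}\le-1$. The $2^m$ midpoints thus select different sets of groups. ∎

**Remark 1.** Theorems 8 and 10 also hold for the adaptive weights of Reed and Pramanik (2026), computed from the least squares estimator $z$. Those weights have the form $1/(x^\gamma+\delta_n)$, where $x$ is the size of a coefficient, group or difference of the initial estimator. Replace $z$ by $\epsilon z$ and $\lambda$ by $\epsilon\delta_n\lambda$. As $\epsilon\to0$, this amounts to an arbitrarily small perturbation of unit weights.

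The counts survive such a perturbation. The comparisons in Lemma 9 are strict. In Lemma 7, no coefficient vanishes and each fused pair has its multiplier strictly inside $(-1,1)$. The minimizer on that fusion subspace and its multipliers vary continuously with the weights, so it remains optimal.

## 4 Selection of Regularization Parameters:

Reed and Pramanik (2026) consider minimizing, over a box $\Lambda\subset[0,\infty)^3$, the criterion

$$
\mathrm{EBIC}(\lambda)=n\log\frac{\|Y-X\widehat\beta\|^2}{n}+|\widehat S|\log n+2\gamma\log\binom p{|\widehat S|},\qquad \gamma\in[0,1].
$$

For an orthonormal design, the best of all $2^p$ least squares submodels under this criterion is found by sorting the $|z_j|$. The search over three tuning parameters is much harder.

**Theorem 11 (Hardness of tuning).** *Let rational data, a partition and a box $\Lambda$ be given. Even for $W=I$, an orthonormal design and unit weights, the following problems are NP-hard:*

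*(a) deciding whether a specified coefficient vanishes for some $\lambda\in\Lambda$;*

*(b) approximating $\inf_{\lambda\in\Lambda}\mathrm{EBIC}(\lambda)$ within additive error $\frac12p\log p$.*

*Proof.* We reduce from 3-SAT with three distinct variables in each clause. For a formula on $m$ variables, begin with the gates of Theorem 10. For each clause, add a gate with score $2\sum\chi-5$, summed over the three gates whose values falsify that clause. Add a final gate with score $2\sum\chi-1$, summed over the clause gates. Apply Lemma 9 with $P=9p_0$, and take

$$
\Lambda=[0,1]\times[0,\lambda^*]\times[\tfrac12,1].
$$

Suppose $\xi$ satisfies the formula. Take $\lambda_1=1$, $\lambda_2=\lambda^*$ and $u=u_\xi+2$. By claim (ii) in the proof of Theorem 10, no clause gate is selected. The final group is therefore zero, and $|\widehat S|\le p_0$.

Suppose instead that the formula is unsatisfiable. Take $\lambda_1=1$, $\lambda_2=\lambda^*$ and any $\lambda_3\in[\frac12,1]$. By claim (i), some clause gate is selected, so every coefficient of the final group is nonzero. Proposition 1(b) extends this conclusion to all of $\Lambda$. Thus $|\widehat S|\ge9p_0$ throughout the box. This proves (a).

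For (b), take $n=p^2$ and an integer $H\ge n\|z\|_1$. Put

$$
X=\begin{pmatrix}pI_p\\0\end{pmatrix},\qquad Y=(pz^\top,H,0,\dots,0)^\top.
$$

Then $n^{-1}X^\top X=I_p$ and $n^{-1}X^\top Y=z$. The residual sum of squares is $H^2+n\|z-\widehat\beta\|^2$, and $Q(\widehat\beta)\le Q(0)$ gives $\|z-\widehat\beta\|\le\|z\|$. The first term of the EBIC thus lies in $[E_0,E_0+1]$, where $E_0=n\log(H^2/n)$. The sum of its other terms lies between $|\widehat S|\log n$ and $2|\widehat S|\log n$.

The infimum is therefore at most $E_0+1+2p_0\log n$ for a satisfiable formula, and at least $E_0+9p_0\log n$ otherwise. Since $p=10p_0$, the gap is $1.4\,p\log p-1>p\log p$. ∎

**Remark 2.** Under A2, the search in (a) has only polynomially many candidates. By Proposition 1(b), it suffices to examine the edge of the box on which $\lambda_1$ and $\lambda_2$ are largest. This edge also contains a sparsest model in the box. By Theorem 6, it carries $O(p\log p)$ sign vectors. Its breakpoints are among the endpoints of the $O(p^2)$ intervals $K(I,s,s')$, each defined by a convex feasibility problem.

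## 5 Conclusions:

For orthogonal designs, the structures reported by the Adaptive Weighted Group Fused LASSO differ greatly in complexity. The signs depend on the loss only through its slopes at zero. With consecutive groups, this yields an exact linear-time selection rule and nearly linearly many changes along a line. The fusion pattern also responds to the curvature of the group norms, and can have superpolynomially many values even for consecutive triples. When groups interleave, variable selection can itself simulate circuits, and tuning by the EBIC is NP-hard.

Three gaps remain. We do not know whether the logarithm in Theorem 6 is necessary. We have no matching upper bound for Theorem 8(a). Theorem 10 has the right exponential order in the number of groups, but gives only $2^{\Omega(\sqrt p)}$ in the number of predictors. The lower bounds also use finely chosen responses, so they rule out worst-case guarantees without describing typical data.
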